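\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\ddq}{\textsc{ddq}}

\title{A Short PAC Analysis of Dyna-Delayed Q-learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Zehfroosh and Tanner that Dyna-Delayed Q-learning (\ddq) is probably approximately correct (\textsc{pac}). Their sample complexity bound is the minimum of a model-based and a model-free expression, each with its own analysis. Here one telescoping sum of Bellman residuals gives the bound $\tO\big(|S||A|/(\epsilon^3(1-\gamma)^6)\big)$, which is below both expressions, for the same algorithm and parameters. The proof uses no known state-action model, simulation lemma, or convergence rate for value iteration. Its only outside tools are Hoeffding's lemma and the inequalities of Markov and Ville.
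\end{abstract}

\section{Introduction}

A reinforcement learning algorithm for a Markov decision process (\textsc{mdp}) is \textsc{pac} if, with high probability, it is far from optimal on only polynomially many timesteps. Two classical examples are the model-based R-max \cite{brafman} and the model-free Delayed Q-learning \cite{strehl06}. Their standard guarantees \cite{strehl09} have different strengths. The bound for R-max is quadratic in the number of states and cubic in the inverse accuracy $1/\epsilon$. The bound for Delayed Q-learning is linear in the first and quartic in the second.

Zehfroosh and Tanner \cite{zt,ztj} let both methods act on one table of values, and named the result \ddq. Their main theorem \cite[Theorem~2]{zt} says that for $0<\epsilon<\frac1{1-\gamma}$, with probability at least $1-2\delta$, \ddq\ is $4\epsilon$-optimal on all but
\begin{equation}\label{eq:old}
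\tO\left(\min\left\{\frac{|S|^2|A|}{\epsilon^3(1-\gamma)^8},\ \frac{|S||A|}{\epsilon^4(1-\gamma)^8}\right\}\right)
\end{equation}
timesteps, where $\tO$ hides logarithmic factors. Their argument, the only one we know of, follows the analyses of both parents and tracks how the two kinds of update interact. It takes eleven lemmas, together with the general \textsc{pac} theorem and the model estimation results of \cite{strehl09}.

That argument counts the visits at which the Bellman residual is large, and charges each as though its residual were maximal. We add up the residuals instead. The sum telescopes, and gives
\begin{equation}\label{eq:new}
\tO\left(\frac{|S||A|}{\epsilon^3(1-\gamma)^6}\right),
\end{equation}
which implies both halves of \eqref{eq:old}. Consequently the model-based updates never have to be shown accurate. It is enough that they keep the table optimistic.

The ingredients have precedents. The closest is the work of Zhang, Zhou and Ji \cite{zhang}, who bound the sample complexity of a different, multi-stage algorithm by a sum of clipped Bellman residuals, and control those residuals by the fall in value across neighboring stages. Lemma~\ref{lem:sum} applies their idea to the batches of \ddq. The count of batches, the threshold $3\epsilon_1$ and the concentration events for a batch go back to \cite{strehl06,strehl09}, and are also used in \cite{zt}. Optimism of value iteration is derived from concentration at the optimal value function alone in \cite{mbie}. A one-step recursion for the value of the learner's own policy is standard in discounted regret analysis; see \cite{he}. Our contribution is to combine these into one argument that covers both halves of \eqref{eq:old}. Clipping and stopping the recursion lets us pass from residuals to sample complexity without truncating the horizon.

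Section~\ref{sec:pre} fixes notation and states two elementary probabilistic facts. Section~\ref{sec:alg} recalls the algorithm, and Section~\ref{sec:pac} proves the theorem. All lemmas are proved in the Appendix.

\section{Technical Preliminaries}\label{sec:pre}

Let $M=\{S,A,R,T,\gamma\}$ be an \textsc{mdp} with finite state and action sets, mean rewards $R$, transition probabilities $T$ and discount factor $\gamma\in[0,1)$. Put $H=\frac1{1-\gamma}$ and $z^+=\max\{z,0\}$. For a pair $x=(s,a)$ and a function $f:S\to[0,H]$, write
\[
Bf(x)=R(x)+\gamma\sum_{s'}T(x,s')f(s')\ \in[0,H].
\]
The map $B$ is monotone. The optimal values satisfy $Q^*=Bv^*$ and $v^*(s)=\max_aQ^*(s,a)$.

At timestep $t$ the learner \emph{visits} the pair $x_t=(s_t,a_t)$. It then receives a reward $r_t\in[0,1]$ of conditional mean $R(x_t)$ and moves to $s_{t+1}\sim T(x_t,\cdot)$. Let $\F_t$ be the history up to and including $x_t$, and let $\E_t$ be expectation given $\F_t$.

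\begin{definition}
The value at $s_t$ of the non-stationary policy $\mathcal A_t$ that the learner follows from time $t$ on is
\[
W_t=v_M^{\mathcal A_t}(s_t)=\E_t\sum_{k\ge0}\gamma^kr_{t+k}.
\]
The learner is \emph{$\epsilon$-optimal} at timestep $t$ if $W_t\ge v^*(s_t)-\epsilon$.
\end{definition}

The first fact we need is the standard time-uniform form of Hoeffding's inequality (see \cite{howard}).

\begin{lemma}\label{lem:hoeff}
Fix a pair $x$, a stopping time $b$, and an $\F_b$-measurable function $f:S\to[0,H]$. Let $\mu_n$ be the average of $r_t+\gamma f(s_{t+1})$ over the first $n$ visits to $x$ at times $t\ge b$, defined only if these visits occur. For $m\ge1$ and $\eta>0$, each of the events
\[
\{\mu_n>Bf(x)+\eta\text{ for some }n\ge m\},\qquad
\{\mu_n<Bf(x)-\eta\text{ for some }n\ge m\}
\]
has probability at most $\exp(-2m\eta^2/H^2)$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:hoeff}.
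\end{proof}

The second turns a bound on total cost into a bound on the number of bad timesteps. It rests on the familiar device of restarting Markov's inequality, which underlies Khas'minskii's lemma.

\begin{lemma}\label{lem:count}
Let $X_t\in[0,H]$ be $\F_t$-measurable, and let $c_t\ge0$ be random variables with $\sum_tc_t\le C$ for a constant $C>0$. Suppose that
\begin{equation}\label{eq:rec}
X_t\le\E_t[c_t+\gamma X_{t+1}]\qquad\text{for all }t.
\end{equation}
Then for $\theta>0$ and $\delta\in(0,1)$, with probability at least $1-\delta$, at most $\lceil2HC/\theta\rceil\lceil\log_2(1/\delta)\rceil$ timesteps have $X_t>\theta$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:count}.
\end{proof}

\section{DDQ Algorithm}\label{sec:alg}

Algorithm~\ref{alg} is the algorithm of \cite{zt}, with the backup in the empirical model written as an average over past visits. Ties between actions are broken in a fixed order.

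\begin{algorithm}[ht]
\caption{\ddq\ \cite{zt}, with parameters $m_1,m_2,\epsilon_1,\epsilon_2$}\label{alg}
\begin{algorithmic}[1]
\State $t^*\gets0$; for all $x$: $Q(x)\gets H$, \ $U(x),l(x),b(x),n(x)\gets0$, \ $\mathsf{learn}(x)\gets\mathrm{true}$
\For{$t=1,2,\dots$}
 \State take $a_t=\arg\max_aQ(s_t,a)$; observe $r_t,s_{t+1}$; \ $x\gets(s_t,a_t)$; \ $n(x)\gets n(x)+1$
 \State \textbf{if} $b(x)\le t^*$ \textbf{then} $\mathsf{learn}(x)\gets\mathrm{true}$ \label{ln:on}
 \If{$\mathsf{learn}(x)$} \label{ln:test}
  \State \textbf{if} $l(x)=0$ \textbf{then} $b(x)\gets t$
  \State $l(x)\gets l(x)+1$; \ $U(x)\gets U(x)+r_t+\gamma\max_aQ(s_{t+1},a)$
  \If{$l(x)=m_1$}
   \If{$Q(x)-U(x)/m_1\ge2\epsilon_1$} \label{ln:try}
    \State $Q(x)\gets U(x)/m_1+\epsilon_1$; \ $t^*\gets t$ \Comment{type-1 update} \label{ln:one}
   \ElsIf{$b(x)>t^*$}
    \State $\mathsf{learn}(x)\gets\mathrm{false}$ \label{ln:off}
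   \EndIf
   \State $U(x),l(x)\gets0$
  \EndIf
 \EndIf
 \If{$n(x)=m_2$}
  \State $t^*\gets t$; \ $Q_{\mathrm{vl}}\gets Q$
  \For{each of $H\ln(H/\epsilon_2)$ sweeps, and each pair $y$ with $n(y)\ge m_2$}
   \State $Q_{\mathrm{vl}}(y)\gets\frac1{n(y)}\sum_{u\le t:\,x_u=y}\big(r_u+\gamma\max_aQ_{\mathrm{vl}}(s_{u+1},a)\big)$ \label{ln:vi}
  \EndFor
  \State $Q\gets\min\{Q,Q_{\mathrm{vl}}\}$, entry by entry \Comment{type-2 update}
 \EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

Let $Q_t$ be the table at the start of timestep $t$, and let $v_t(s)=\max_aQ_t(s,a)$. A timestep is \emph{successful} if it executes $t^*\gets t$. No update raises an entry of $Q$ or makes it negative. Hence $Q_t$ and $v_t$ take values in $[0,H]$, are nonincreasing in $t$, and change only at successful timesteps.

A visit to $x$ is \emph{idle} if the test on line~\ref{ln:test} fails. The other visits form \emph{batches} of $m_1$ consecutive visits to $x$, the last of which may remain incomplete. The first batch starts at the first visit, and the later ones obey the following rule.

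\begin{quote}
\textbf{Restart rule.} Once a batch of $x$ that started at time $b$ is complete, the next one starts at the first later visit $t$ to $x$ for which $[b,t)$ contains a successful timestep.
\end{quote}

Indeed, if $[b,t)$ contains one, line~\ref{ln:on} sets the flag. If it does not, line~\ref{ln:off} cleared the flag when the batch ended, and nothing has set it since.

\section{PAC Analysis of DDQ Algorithm}\label{sec:pac}

Fix $\epsilon\in(0,H)$ and $\delta\in(0,1)$. As in \cite{zt}, set
\begin{equation}\label{eq:eps}
\epsilon_1=\frac{(1-\gamma)\epsilon}{3},\qquad \epsilon_2=\frac{\epsilon_1}{3},\qquad
\kappa=|S||A|\Big(1+\frac H{\epsilon_1}\Big).
\end{equation}
Throughout, $m_1$ and $m_2$ are any integers with
\begin{equation}\label{eq:m}
m_1\ge\frac{H^2}{2\epsilon_1^2}\ln\frac{3|S||A|(1+\kappa)}{\delta},\qquad
m_2\ge\frac{H^2}{2\epsilon_1^2}\ln\frac{3|S||A|}{\delta}.
\end{equation}

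We begin by counting batches, so that a union bound can be taken over them.

\begin{lemma}\label{lem:batches}
There are at most $\kappa$ successful timesteps, and each pair starts at most $1+\kappa$ batches.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:batches}.
\end{proof}

Both kinds of update average sampled backups, so one induction shows that both preserve optimism.

\begin{lemma}\label{lem:opt}
With probability at least $1-2\delta/3$, we have $v_t(s)\ge v^*(s)-\epsilon$ for all $t$ and $s$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:opt}.
\end{proof}

\begin{definition}
The \emph{residual} at timestep $t$ is $\beta_t=Q_t(x_t)-Bv_t(x_t)$. Let $\tau$ be the first timestep at which a batch is completed with $U(x)/m_1>Bv_b(x)+\epsilon_1$, where $x$ is its pair and $b$ its starting time. If this never happens, put $\tau=\infty$.
\end{definition}

Up to time $\tau$, the residual at a visit to $x$ can exceed $3\epsilon_1$ only by as much as $Bv_t(x)$ has fallen since the start of the last completed batch of $x$. Over the whole run, $Bv_t(x)$ falls by at most $H$. This gives the central estimate.

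\begin{lemma}\label{lem:sum}
We have $\Pr(\tau<\infty)\le\delta/3$. Moreover, on every run,
\[
\sum_{t\le\tau}(\beta_t-3\epsilon_1)^+\le2m_1|S||A|H.
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:sum}.
\end{proof}

We can now prove the main theorem.

\begin{theorem}\label{thm}
Let $M$ be a finite \textsc{mdp}, $\epsilon\in(0,\frac1{1-\gamma})$ and $\delta\in(0,1)$. Run \ddq\ with parameters satisfying \eqref{eq:eps} and \eqref{eq:m}. With probability at least $1-2\delta$, it is $4\epsilon$-optimal on all but at most
\[
N=\left\lceil\frac{3m_1|S||A|}{\epsilon(1-\gamma)^2}\right\rceil\left\lceil\log_2\frac1\delta\right\rceil
\]
timesteps. If $m_1$ is within a constant factor of its lower bound in \eqref{eq:m}, then
\[
N=\mathcal O\left(\frac{|S||A|}{\epsilon^3(1-\gamma)^6}\,\ln\frac\kappa\delta\,\ln\frac2\delta\right),
\]
and in particular $N$ obeys the bound \eqref{eq:old}.
\end{theorem}

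\begin{proof}
Let $I_t$ be the indicator that $t$ is successful or $t=\tau$. We apply Lemma~\ref{lem:count} to
\[
X_t=\big(v_t(s_t)-W_t-\epsilon\big)^+\one\{t\le\tau\},\qquad
c_t=(\beta_t-3\epsilon_1)^+\one\{t\le\tau\}+HI_t .
\]
The event $\{t\le\tau\}$ depends only on batches completed before $t$, so $X_t$ is $\F_t$-measurable. Also $X_t\in[0,H]$.

\emph{The recursion.} Since the action is greedy,
\[
v_t(s_t)=Q_t(x_t)=\beta_t+\E_t[r_t+\gamma v_t(s_{t+1})].
\]
Subtracting $W_t=\E_t[r_t+\gamma W_{t+1}]$ and $\epsilon=3\epsilon_1+\gamma\epsilon$ gives
\begin{equation}\label{eq:step}
v_t(s_t)-W_t-\epsilon=(\beta_t-3\epsilon_1)+\gamma\,\E_t\big[v_t(s_{t+1})-W_{t+1}-\epsilon\big].
\end{equation}
Suppose $t\le\tau$. If $I_t=0$, then $v_{t+1}=v_t$ and $t+1\le\tau$, so the quantity in square brackets is at most $X_{t+1}$. If $I_t=1$, it is at most $H$. Thus \eqref{eq:step} is at most the nonnegative quantity $\E_t[c_t+\gamma X_{t+1}]$, which proves \eqref{eq:rec}. For $t>\tau$, \eqref{eq:rec} holds because $X_t=0$.

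\emph{The total cost.} We have $H/\epsilon_1=3H^2/\epsilon>3$, so $\kappa>4$, and \eqref{eq:m} gives $m_1\ge(H/\epsilon_1)^2\ge2+H/\epsilon_1$. Hence $\kappa+1\le m_1|S||A|$. By Lemmas~\ref{lem:batches} and~\ref{lem:sum}, on every run,
\[
\sum_tc_t\le2m_1|S||A|H+(\kappa+1)H\le3m_1|S||A|H .
\]

\emph{The count.} Lemma~\ref{lem:count} with $\theta=2\epsilon$ shows that, with probability at least $1-\delta$, at most $N$ timesteps have $X_t>2\epsilon$. By Lemmas~\ref{lem:opt} and~\ref{lem:sum}, with probability at least $1-\delta$ we have $\tau=\infty$ and $v_t\ge v^*-\epsilon$ for all $t$. When both events occur, all but at most $N$ timesteps satisfy
\[
W_t\ge v_t(s_t)-3\epsilon\ge v^*(s_t)-4\epsilon .
\]

The order of $N$ follows from $H^2/\epsilon_1^2=9H^4/\epsilon^2$. Finally, the two expressions in \eqref{eq:old} are $|S||A|H^6/\epsilon^3$ multiplied by $|S|H^2\ge1$ and by $H^2/\epsilon>1$, respectively.
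\end{proof}

\begin{remark}[The original parameters]
Lemmas~4 and~6 of \cite{zt} prescribe, up to rounding,
\[
m_1=\frac{9H^2}{2\epsilon_1^2}\ln\frac{8|S||A|(1+\kappa)}\delta,\qquad
m_2=\frac{C_0H^4}{\epsilon_2^2}\Big(|S|+\ln\frac{8|S||A|}\delta\Big),
\]
with $C_0$ a constant. The order of $m_1$ quoted in their theorem is their abbreviation of this value \cite[Eq.~(3)]{zt}, which omits the factor $1+H/\epsilon_1$ inside the logarithm. These choices satisfy \eqref{eq:m} for any $C_0\ge1/18$, and this $m_1$ is within a constant factor of our lower bound. So Theorem~\ref{thm} contains \cite[Theorem~2]{zt}.
\end{remark}

\begin{remark}[The greedy policy]
The theorem also holds with $W_t$ replaced by $v_M^{\pi_t}(s_t)$, where $\pi_t$ is the stationary policy that is greedy for $Q_t$. In \eqref{eq:step}, $W_{t+1}$ is then replaced by $v_M^{\pi_t}(s_{t+1})$, which equals $v_M^{\pi_{t+1}}(s_{t+1})$ whenever $I_t=0$. The rest of the proof is unchanged.
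\end{remark}

\section{Conclusion}

The \textsc{pac} property of \ddq\ follows from optimism and one telescoping sum, with the bound \eqref{eq:new} in place of \eqref{eq:old}. The proof shows that type-2 updates do no harm, however many sweeps they use. It does not explain the benefit from them observed in the experiments of \cite{zt}. It also applies with $m_2=\infty$, so \eqref{eq:new} holds for Delayed Q-learning itself. For that algorithm, the exponent of $\epsilon$ matches the lower bound of Dong, Wang, Chen and Wang \cite[Theorem~2]{dong}.

\begin{thebibliography}{99}
\bibitem{brafman} R.~I. Brafman and M.~Tennenholtz. R-max: a general polynomial time algorithm for near-optimal reinforcement learning. \emph{Journal of Machine Learning Research}, 3:213--231, 2002.
\bibitem{strehl06} A.~L. Strehl, L.~Li, E.~Wiewiora, J.~Langford and M.~L. Littman. PAC model-free reinforcement learning. In \emph{ICML}, 2006.
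\bibitem{strehl09} A.~L. Strehl, L.~Li and M.~L. Littman. Reinforcement learning in finite MDPs: PAC analysis. \emph{Journal of Machine Learning Research}, 10:2413--2444, 2009.
\bibitem{zt} A.~Zehfroosh and H.~G. Tanner. A hybrid PAC reinforcement learning algorithm. arXiv:2009.02602, 2020.
\bibitem{ztj} A.~Zehfroosh and H.~G. Tanner. A hybrid PAC reinforcement learning algorithm for human-robot interaction. \emph{Frontiers in Robotics and AI}, 9:797213, 2022.
\bibitem{zhang} Z.~Zhang, Y.~Zhou and X.~Ji. Model-free reinforcement learning: from clipped pseudo-regret to sample complexity. arXiv:2006.03864, 2020.
\bibitem{mbie} A.~L. Strehl and M.~L. Littman. An analysis of model-based interval estimation for Markov decision processes. \emph{Journal of Computer and System Sciences}, 74:1309--1331, 2008.
\bibitem{he} J.~He, D.~Zhou and Q.~Gu. Nearly minimax optimal reinforcement learning for discounted MDPs. In \emph{NeurIPS}, 2021. arXiv:2010.00587.
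\bibitem{howard} S.~R. Howard, A.~Ramdas, J.~McAuliffe and J.~Sekhon. Time-uniform Chernoff bounds via nonnegative supermartingales. \emph{Probability Surveys}, 17:257--317, 2020.
\bibitem{dong} K.~Dong, Y.~Wang, X.~Chen and L.~Wang. Q-learning with UCB exploration is sample efficient for infinite-horizon MDP. arXiv:1901.09311, 2019.
\bibitem{hoeffding} W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association}, 58:13--30, 1963.
\bibitem{ville} J.~Ville. \emph{\'Etude critique de la notion de collectif}. Gauthier-Villars, 1939.
\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem:hoeff}}\label{app:hoeff}

Hoeffding's lemma \cite{hoeffding} states that $\E e^{\lambda Z}\le e^{\lambda^2H^2/8}$ if $Z$ has mean zero and lies in an interval of length $H$. Ville's inequality \cite{ville} states that a nonnegative supermartingale started at $1$ ever reaches a level $K>0$ with probability at most $1/K$.

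At a visit $t\ge b$ to $x$, put $Z_t=r_t+\gamma f(s_{t+1})-Bf(x)$. Given $\F_t$, it has mean zero and lies in an interval of length $1+\gamma H=H$. With $\lambda=4\eta/H^2$ we get $\E_te^{\lambda(Z_t-\eta/2)}\le1$. So the running product of $e^{\lambda(Z_t-\eta/2)}$ over these visits is a nonnegative supermartingale started at $1$. If $\mu_n>Bf(x)+\eta$ for some $n\ge m$, the product exceeds $e^{\lambda n\eta/2}\ge e^{2m\eta^2/H^2}$, and Ville's inequality gives the bound. For the other event, use $-Z_t$. \qed

\section{Proof of Lemma~\ref{lem:count}}\label{app:count}

Since $X_t$ is bounded, iterating \eqref{eq:rec} gives $X_t\le\E_t\sum_{k\ge0}\gamma^kc_{t+k}$. Hence, for every $u$,
\[
\E_u\sum_{t\ge u}X_t\le\sum_{k\ge0}\gamma^k\,\E_u\sum_{t\ge u}c_{t+k}\le HC .
\]
Call $t$ \emph{bad} if $X_t>\theta$. Let $Y$ be the number of bad timesteps, and put $L=\lceil2HC/\theta\rceil$. By Markov's inequality, given $\F_u$, the probability of more than $L$ bad timesteps $t\ge u$ is at most $1/2$. Apply this on the $\F_u$-measurable event that $u$ is the $(jL+1)$-th bad timestep, and sum over $u$. The result is $\Pr(Y>(j+1)L)\le\frac12\Pr(Y>jL)$ for all $j\ge0$. Thus $\Pr(Y>jL)\le2^{-j}$, and we take $j=\lceil\log_2(1/\delta)\rceil$. \qed

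\section{Proof of Lemma~\ref{lem:batches}}\label{app:batches}

A type-1 update lowers $Q(x)$ by at least $\epsilon_1$, so each pair has at most $H/\epsilon_1$ of them. Each pair receives its $m_2$-th visit at most once. This accounts for all successful timesteps and gives the bound $\kappa$. If the batches of $x$ start at $b_1<b_2<\cdots$, then by the restart rule each of the disjoint intervals $[b_j,b_{j+1})$ contains a successful timestep. So there are at most $1+\kappa$ batches. \qed

\section{Proof of Lemma~\ref{lem:opt}}\label{app:opt}

For each pair $x$, apply Lemma~\ref{lem:hoeff} with $f=v^*$ and $\eta=\epsilon_1$ in two ways. First take $m=m_1$ and let $b$ be the start of the $j$-th batch of $x$ (infinite if there is none), for each $j\le1+\kappa$. Then take $m=m_2$ and $b=1$. By \eqref{eq:m}, Lemma~\ref{lem:batches} and a union bound, with probability at least $1-2\delta/3$,
\begin{equation}\label{eq:avg}
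\frac1{|J|}\sum_{u\in J}\big(r_u+\gamma v^*(s_{u+1})\big)\ge Q^*(x)-\epsilon_1
\end{equation}
for every $x$ and every $J$ that is either a completed batch of $x$ or the set of its first $n\ge m_2$ visits.

On this event, every value ever stored in $Q(x)$ or $Q_{\mathrm{vl}}(x)$ is at least $Q^*(x)-\epsilon$. To see this, use induction on the assignments. The initial value $H$ satisfies the bound, and copies and minima preserve it. The remaining assignments are on lines~\ref{ln:one} and~\ref{ln:vi}. By the induction hypothesis, each stores at least the average of $r_u+\gamma(v^*(s_{u+1})-\epsilon)$ over one of the sets $J$ of its pair $x$. By \eqref{eq:avg}, this is at least $Q^*(x)-\epsilon_1-\gamma\epsilon\ge Q^*(x)-\epsilon$. Maximizing over actions gives the lemma. \qed

\section{Proof of Lemma~\ref{lem:sum}}\label{app:sum}

Since $v_u\le v_b$ for $u\ge b$, a completed batch that started at $b$ has $U(x)/m_1$ no larger than its average of $r_u+\gamma v_b(s_{u+1})$. Apply Lemma~\ref{lem:hoeff} at the start of each batch, with $f=v_b$, $\eta=\epsilon_1$ and $m=m_1$. By \eqref{eq:m}, a union bound over the at most $|S||A|(1+\kappa)$ batches gives $\Pr(\tau<\infty)\le\delta/3$.

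Now fix $x$, and let $w_j=Bv_{b_j}(x)$, where $b_j$ is the start of its $j$-th batch. Put $w_0=H$, and put $w_j=0$ if $j\ge1$ and there is no $j$-th batch. Then $H=w_0\ge w_1\ge\cdots\ge0$.

Consider a visit $t\le\tau$ to $x$, and let $j$ be the number of batches of $x$ completed before $t$. We claim that $Q_t(x)\le w_j+3\epsilon_1$. This is clear for $j=0$. For $j\ge1$, batch $j$ left $Q(x)\le U(x)/m_1+2\epsilon_1$, whichever way the test on line~\ref{ln:try} went. It ended before $\tau$, so it had $U(x)/m_1\le w_j+\epsilon_1$. As $Q(x)$ never increases, the claim follows. Therefore
\[
\beta_t-3\epsilon_1\le w_j-Bv_t(x).
\]
If the visit is idle, then $j\ge1$ and the restart rule gives $v_t=v_{b_j}$, so the right side is zero. Otherwise the visit is one of the at most $m_1$ visits in batch $j+1$, and the right side is at most $w_j-w_{j+2}$. So the visits to $x$ contribute at most
\[
m_1\sum_{j\ge0}(w_j-w_{j+2})\le m_1(w_0+w_1)\le2m_1H .
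\]
Summing over the $|S||A|$ pairs completes the proof. \qed

\end{document}
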